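# Evaluation complexity of partially separable convex programming at every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization, over a known polytope, of a weighted average of convex Lipschitz terms, each depending on $d$ affine forms of the variables. One evaluation queries every term once, at points that need not be feasible. All other computation is free. For fixed $d\ge2$ and uniformly normalized terms with Hölder smoothness of order $p\ge1$, we give a deterministic primal–dual interior point algorithm that reaches duality gap $\varepsilon$ in
$$O\big(\varepsilon^{-(d-2)/(d(p+1))}\log^4(1/\varepsilon)\big)$$
evaluations. The bound does not depend on the numbers of variables, constraints or terms. The algorithm uses only values and subgradients, and it is not told $p$. For $d\ge3$ we prove that this dimension-independent bound is optimal up to logarithmic factors, even among randomized methods that see all derivatives.

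*Keywords:* Interior point methods; Convex programming; Partial separability; Oracle complexity; Hölder smoothness; Lower bounds

## 1. Introduction

After Karmarkar's paper [8], interior point methods for linearly constrained convex programs developed along two lines.

(a) Methods with an iteration bound, valid when the variation of the Hessian is suitably restricted (e.g., see [12, 17, 24]).

(b) Methods that need no such restriction. Monteiro [11] proved that a class of primal–dual potential reduction algorithms converges, from a strictly feasible start, for every convex $C^2$ objective. His analysis gives no rate.

Monteiro also pointed out that the scope of the conditions in (a) was poorly understood. This suggests a quantitative question: how much does regularity of the objective reduce the number of times it must be evaluated? We answer it, for bounds independent of the problem size, when the objective is partially separable in the sense of Griewank and Toint [5]. The problem is
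$$(\mathrm P)\qquad \min\Big\{f(x)\equiv c^Tx+\sum_{i=1}^N w_if_i(B_ix)\ \Big|\ Ax=b,\ x\ge0\Big\},$$
where each $f_i$ is an unknown convex Lipschitz function of $d$ variables and all other data are known. The feasible set is bounded and the weights $w_i$ sum to one. Section 2 gives the normalization. An evaluation queries each $f_i$ once, and only evaluations are counted.

Suppose that the terms are smooth of order $p$. Thus $p=1$ means a Lipschitz function, $p=2$ a Lipschitz gradient and $p=3$ a Lipschitz Hessian. We show that for fixed $d\ge2$ and real $p\ge1$, the best bound independent of the problem size is $\varepsilon^{-\alpha}$ up to logarithmic factors, where
$$\alpha=\frac{d-2}{d\,(p+1)}.$$
Some values of $\alpha$ are listed below. For orientation, the last column gives the optimal exponents for unstructured functions on a Euclidean ball of high dimension [1, 13, 14, 15].

| | $d=2$ | $d=3$ | $d=4$ | limit as $d\to\infty$ | unstructured |
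|---|---|---|---|---|---|
| $p=1$ | 0 | 1/6 | 1/4 | 1/2 | 2 |
| $p=2$ | 0 | 1/9 | 1/6 | 1/3 | 1/2 |
| $p=3$ | 0 | 1/12 | 1/8 | 1/4 | 2/7 |

One algorithm attains all these exponents. Like Monteiro's, it maintains primal and dual feasibility and converges with no condition on the Hessian. Like Nesterov's universal methods [16], it benefits from smoothness without being told of it. It uses first order information only, and neither higher derivatives nor randomization can improve the exponent.

The analysis rests on one geometric quantity. Subtract from a term its current dual affine minorant, and let $R$ be the asymmetry of the resulting level sets about the current point. We show that about $R^{1-2/d}$ evaluations halve the bound on the duality gap. We also show that at a centered point with barrier parameter $\mu$, smoothness of order $p$ forces $R=O(\mu^{-1/(p+1)})$. For the lower bound, we hide a chain of addresses in small caps of a circular cone. Each link is split among many terms, so that sampling them at random is unlikely to reveal it.

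We now review related work. Hochbaum and Shanthikumar [7] reduce separable problems ($d=1$) to logarithmically many linear programs, whose size depends on the dimension and on the subdeterminants of $A$. Given self-concordant barriers for the epigraphs of the terms, interior point methods take about $\sqrt N\log(1/\varepsilon)$ iterations [9, 17].

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. They combine inner and outer approximations of the terms with an interior point method, and use $O(Nd\log(Nd/\varepsilon))$ queries to individual terms. Their method is the better one when such queries are charged separately. Its queries are sequential, however, and as a bound on full evaluations the estimate grows with $N$. We borrow the use of inner and outer approximations from them.

Woodworth and Srebro [23] treat terms of unrestricted dimension. In that setting deterministic methods need order $\varepsilon^{-1}$ passes over the terms for $p=1$ and order $\varepsilon^{-1/2}$ for $p=2$, even with proximal oracles. Other tools are credited where they are used.

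Section 2 describes the algorithm and states the results. Section 3 analyzes two auxiliary procedures. Sections 4 and 5 prove the upper and lower bounds.

We use the following notation. The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^d$ is $\mathbb B$, and $D\equiv2\mathbb B$. We put $t_+\equiv\max\{t,0\}$ and $\Xi\equiv\{\pm e_1,\dots,\pm e_d\}$, and $\mathbb E$ denotes the average over $\xi\in\Xi$. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $d$, except in Theorem 2.2 and Section 5, where they may also depend on $p$. The *asymmetry* of a convex body $K$ with $0$ in its interior is
$$R(K)\equiv\min\{R\ge1\mid -K\subseteq RK\}.$$

## 2. Description of the problem and the algorithm

Let $X\subseteq\mathbb R^n$ be the feasible set of (P).

**Assumption 2.1.** (a) $X$ is nonempty and bounded, $d\ge2$, and each $B_i:\mathbb R^n\to\mathbb R^d$ is affine with $B_i(X)\subseteq\mathbb B$. The weights are positive and sum to one.

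(b) Each $f_i$ is convex and $1$-Lipschitz on $D$.

Terms with other radii and Lipschitz constants are brought to this form by rescaling, with $w_i$ proportional to the product of the two. Terms with fewer than $d$ variables are padded. There is no restriction on $c$.

In an *evaluation*, a method chooses one point of $D$ for each $i$. It receives the value of $f_i$ there and a subgradient of norm at most one. In a *local evaluation*, it receives the germ of each $f_i$ at the chosen point, and hence all derivatives that exist. As usual in oracle complexity [14], computations on known data are exact and are not charged. After one evaluation we may assume that $f_i(0)=0$, so that $|f_i|\le2$ on $D$.

**Definition 2.1.** Let $p\ge1$ and $H\ge0$. A term is *$(p,H)$-smooth* if, at every interior point $y$ of $D$, it has a Taylor polynomial of degree $\lceil p\rceil-1$ whose error at each $y+v\in D$ is at most $H|v|^p$.

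This holds when the derivative of order $\lceil p\rceil-1$ is Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $H$. Under Assumption 2.1 every term is $(1,1)$-smooth.

An iterate of the algorithm carries a cross-polytope around each $B_ix$ and an affine minorant for each of its vertices.

**Definition 2.2.** A *primal–dual point* consists of $x\in X$, symmetric positive definite $d\times d$ matrices $M_i$, and affine functions $\ell_{i\xi}$, $\xi\in\Xi$, such that
$$y_{i\xi}\equiv B_ix+M_i\xi\in D,\qquad \ell_{i\xi}\le f_i\ \text{on } D,\qquad |\nabla\ell_i|\le2,$$
where $\ell_i\equiv\mathbb E\,\ell_{i\xi}$. Its *gap* is
$$\mathcal G\equiv c^Tx+\sum_iw_i\,\mathbb E f_i(y_{i\xi})-\min_{x'\in X}\Big[c^Tx'+\sum_iw_i\ell_i(B_ix')\Big].\tag{2.1}$$
It is *$\mu$-centered* if, for all $i$ and all $v\in\mathbb R^d$,
$$\mathbb E\,\langle\nabla\ell_{i\xi},v\rangle\langle\xi,v\rangle\ \ge\ \mu\,v^TM_i^{-1}v.\tag{2.2}$$

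By convexity, $f(x)-\min_Xf\le\mathcal G$. Condition (2.2) plays the role of the inequalities $x_is_i\ge\mu$ in linear programming.

Given convex $1$-Lipschitz models $g_i:\mathbb R^d\to\mathbb R$, the *master problem* is
$$\min\Big\{c^Tx+\sum_iw_i\big[\mathbb E\,g_i(B_ix+M_i\xi)-\mu\log\det M_i\big]\ \Big|\ x\in X,\ M_i\succ0,\ B_ix+M_i\xi\in D\Big\}.\tag{2.3}$$
The determinant term is the one used for inscribed ellipsoids [22].

**Proposition 2.1.** *Let $0<\mu\le1/d$. Problem (2.3) has a solution. Together with its multipliers, the solution gives a $\mu$-centered primal–dual point with gap $d\mu$ for the problem whose terms are the $g_i$.*

**Proof.** The feasible set is bounded, and the objective tends to $+\infty$ as some $M_i$ becomes singular. Hence a solution exists. The choice $M_i=I/2$ satisfies the ball constraints strictly, so the subdifferential sum and chain rules apply [21, Section 23].

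They give vectors $t_{i\xi}=s_{i\xi}+a_{i\xi}y_{i\xi}$, where $s_{i\xi}\in\partial g_i(y_{i\xi})$, $a_{i\xi}\ge0$, and $a_{i\xi}=0$ unless $|y_{i\xi}|=2$. The symmetric part of $\mathbb E\,t_{i\xi}\xi^T$ equals $\mu M_i^{-1}$. Moreover, with
$$\ell_{i\xi}(y)\equiv g_i(y_{i\xi})+\langle t_{i\xi},y-y_{i\xi}\rangle,$$
the minimum in (2.1) is attained at $x$. Thus $\ell_{i\xi}\le g_i$ on $D$, and (2.2) holds with equality. The gap is $d\mu$, because
$$\mathbb E\,g_i(y_{i\xi})-\ell_i(B_ix)=\mathbb E\langle t_{i\xi},M_i\xi\rangle=d\mu .$$
Pairing $\xi$ with $-\xi$ shows that $\mathbb E\langle s_{i\xi},M_i\xi\rangle\ge0$. Also, $\langle y_{i\xi},M_i\xi\rangle\ge2$ when $|y_{i\xi}|=2$. Therefore $\mathbb E\,a_{i\xi}\le d\mu/2$ and
$$\mathbb E|t_{i\xi}|\le1+d\mu\le2.\tag{2.4}$$
This gives $|\nabla\ell_i|\le2$. □

We next describe the objects used in one stage of the algorithm. Fix a $\mu$-centered point and a term $f_i$. We omit the index $i$ from its local data. Put
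$$z\equiv B_ix,\qquad \varphi\equiv f_i-\ell,\qquad \Gamma\equiv\mathbb E\,\varphi(y_\xi),\qquad \lambda_0\equiv4d(\Gamma+\mu),$$
$$K_\lambda\equiv\{v\mid z+v\in D,\ \varphi(z+v)\le\lambda\}.$$
The *levels* are the numbers $\lambda=2^j\lambda_0$ with $0\le j\le\lceil\log_2(10/\mu)\rceil$. One query to $f_i$ implements a separation oracle for $K_\lambda$.

Let $f_i^-$ be the maximum of the supporting affine functions received so far. Let $f_i^+$ be the largest convex $1$-Lipschitz function on $\mathbb R^d$ that agrees with $f_i$ at the points queried so far. Then $f_i^-\le f_i\le f_i^+$ on $D$. For a parameter $T\ge1$, our model is the convex $1$-Lipschitz function
$$g_i(z+v)\equiv\max\big\{f_i^-(z+v),\ f_i(z)+T\,[f_i^+(z+v/T)-f_i(z)]\big\}.\tag{2.5}$$

The models are refined by testing points against two unknown convex bodies in $\mathbb R^{d+1}$. Each lies in a known body that carries a positive affine weight.

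**Test 1.** Let
$$\mathcal P_0\equiv\{(y,\tau)\mid y\in D,\ \max\{-2,\ell(y)\}\le\tau\le3\},\qquad \mathcal P\equiv\{(y,\tau)\in\mathcal P_0\mid f_i(y)\le\tau\},$$
with weight $r(y,\tau)\equiv2(\tau-\ell(y))+\lambda_0$. To test $(y,\tau)$, query $f_i$ at $y$. Accept if $f_i(y)\le\tau$. Otherwise reject, and return the subgradient cut.

**Test 2.** Let $\mathcal P_0'$ be the set of affine functions $m$ with $|\nabla m|\le1$ and $f_i(z)-7\le m(z)\le f_i(z)$. Let
$$\mathcal P'\equiv\{m\in\mathcal P'_0\mid m\le f_i\text{ on }D\},\qquad r'(m)\equiv2(f_i(z)-m(z))+\mu .$$
To test $m$, minimize $f_i-m$ over $D$ to accuracy $\mu$ by the ellipsoid method. If some queried point $y$ has $m(y)>f_i(y)$, reject, and return the cut $\{m'\mid m'(y)\le f_i(y)\}$. Otherwise accept.

In the algorithm, $\gamma\equiv1/(12d)$ and $C_0$ is a large constant depending only on $d$. All terms are processed in parallel.

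**Centered model algorithm (CM algorithm).**

*Step 0.* Set $\mu=1/d$. Obtain a primal–dual point from (2.3) with $g_i\equiv-2$.

*Step 1.* If $8d\mu\le\varepsilon$, stop. Otherwise query each term at its points $z$ and $y_\xi$.

*Step 2.* Apply Lemma 3.1(a) to $K_\lambda$ for every term and level, and let $\hat R$ be the largest number returned. Set $T=8\hat R^{1-2/d}$, and apply Lemma 3.1(b) to each of these sets.

*Step 3.* For every pair $(i,\xi)$, start two copies of the procedure of Lemma 3.2, one for each test. For $j=1,\dots,J\equiv\lceil C_0T\log(1/\mu)\rceil$, do the following.

- Test the points proposed by all copies, and then form the models $g_i^j$ by (2.5).
- Solve (2.3), obtaining $x^j$, $M_i^j$, $y^j_{i\xi}$ and $\ell^j_{i\xi}$.
- Give the two copies belonging to $(i,\xi)$ the affine functions
$$Q_j(y,\tau)\equiv\tau-\ell^j_{i\xi}(y),\qquad Q_j'(m)\equiv g_i^j(y^j_{i\xi})-m(y^j_{i\xi})+\mu .$$

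*Step 4.* Let bars denote averages over $j$. Replace the current point by
$$x^{\rm new}=(1-\gamma)\bar x+\gamma x,\qquad M_i^{\rm new}=(1-\gamma)\bar M_i,\qquad \ell_{i\xi}^{\rm new}=(1-\gamma)\bar\ell_{i\xi}+\gamma\ell_i-\tfrac\gamma2\lambda_{0,i}.$$
Halve $\mu$ and go to Step 1.

We can now state the main results.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $0<\varepsilon\le1/2$. The CM algorithm stops at a primal–dual point with gap at most $\varepsilon$. For every $p\ge1$ and $H\ge0$ such that all terms are $(p,H)$-smooth, it uses at most*
$$C\Big[p^2\,(1+H/\varepsilon)^{1/(p+1)}\Big]^{1-2/d}\log^4(1/\varepsilon)$$
*evaluations, where $C$ depends only on $d$.*

**Theorem 2.2.** *Let $d\ge3$ and $p\ge1$. There is a constant $C=C(d,p)$ with the following property. For every integer $k\ge C$ and every $H\in(0,1]$, there is a distribution on instances of (P) that satisfy Assumption 2.1, share the same known data, and have $N\le k^8$ terms, all $(p,H)$-smooth. On this distribution, any randomized method that makes $k$ local evaluations and returns $x\in X$ has*
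$$f(x)-\min_Xf\ \ge\ \frac{H}{C\,k^{(p+1)d/(d-2)}\,(\log k)^{3p+4}}$$
*with probability at least $3/4$.*

Since $(3p+4)\alpha<4$, the two theorems give the following conclusion for fixed $d\ge3$, $p\ge1$ and $H\in(0,1]$. As $\varepsilon\to0$, the worst-case number of evaluations, over all problem sizes, lies between constant multiples of $\varepsilon^{-\alpha}\log^{-4}(1/\varepsilon)$ and $\varepsilon^{-\alpha}\log^4(1/\varepsilon)$. This holds for deterministic and randomized methods alike.

## 3. Analysis of two auxiliary procedures

This section concerns convex bodies in fixed dimension and does not refer to (P). We use three known facts. In the first two, $G$ is a convex body of dimension at most $d$, given by a separation oracle. It lies in a known ball of radius $\varrho$ and contains some ball of radius $\rho$.

(E1) Given a first order oracle for a convex function and $0<\delta\le1/2$, the ellipsoid method needs $O(\log(\varrho/\rho\delta))$ calls to find a queried point of $G$ whose error is at most $\delta$ times the oscillation of the function on $G$ [6, 14].

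(E2) The shallow-cut ellipsoid method needs $O(\log(2\varrho/\rho))$ calls to find an ellipsoid in $G$ whose dilation by a factor $C$ about its center contains $G$ [6, Section 4.6]. If $G=-G$, the center can be taken to be $0$.

(E3) Let a log-concave probability density have mean $\bar y$ and covariance $\Sigma$. Every closed half-space containing a point $y$ with $|\Sigma^{-1/2}(y-\bar y)|\le t$ has probability at least $1/e-t$ (see [10] and [4, Theorem 2.14]).

The first procedure builds a coarse inner approximation. It applies the construction of Bronshtein and Ivanov [2] to sections of the body, which saves one dimension in the exponent.

**Lemma 3.1.** *Let $K$ be a convex body given by a separation oracle, with $\mu\mathbb B\subseteq K\subseteq3\mathbb B$ and $\mu\le1/2$.*

*(a) With $O(\log(1/\mu))$ calls one can find linear coordinates and a number $1\le\hat R\le CR(K)$ such that the cube $I\equiv[-1,1]^d$ satisfies $I\subseteq K\subseteq\hat RI$.*

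*(b) For $T\ge8$, with $O\big((1+\hat R/T)^{(d-2)/2}\log^2(1/\mu)\big)$ further calls one can find queried points of $K$ whose convex hull contains $K/T$.*

**Proof.** By (E2), we can choose coordinates with $I\subseteq K\cap(-K)\subseteq CI$. Then $K\subseteq CR(K)I$, and $R(K)\le3/\mu$. Maximize each function $\pm v_j$ over $K$ to accuracy $1$ by (E1). The largest value found, plus one, is the required $\hat R$.

For (b), first query the vertices of $I$. Then, for $t=1,2,4,\dots$ with $t\le4\hat R/T$, consider the $2d$ sections
$$S=\{v\in K\mid \pm v_j=t,\ |v|_\infty\le2t\}.$$
Within its hyperplane, $S$ lies in a ball of radius $\varrho=2\sqrt d\,t$. On the concentric sphere of radius $2\varrho$, choose a net of mesh $\Delta=\sqrt{\varrho/2}$ with $O(t^{(d-2)/2})$ points.

For each net point, minimize the squared distance to it over $S$ to accuracy $1/4$. Use the number of steps that (E1) prescribes when $S$ contains a relative ball of radius $1/2$, and discard runs that find no point. The total number of calls is as stated.

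Suppose that $S$ does contain such a ball. Each computed point is then within $1/2$ of the corresponding exact projection. Let $\nu$ be a unit vector parallel to the hyperplane, and let $y$ maximize $\langle\nu,\cdot\rangle$ over $S$. The ray from $y$ in the direction $\nu$ meets the sphere at a point $a=y+s\nu$ with $s\ge\varrho$, and $y$ is the projection of $a$ on $S$.

Let $a'$ be a net point within $\Delta$ of $a$, and let $y'$ be its projection. The projection and its residual are both nonexpansive, and $\langle a'-y',y-y'\rangle\le0$. Therefore
$$s\langle\nu,y-y'\rangle\le\langle(a-y)-(a'-y'),\,y-y'\rangle\le\Delta^2,$$
so $\langle\nu,y-y'\rangle\le1/2$. It follows that every point of $S$ is within distance $1$ of the convex hull of the computed points.

Now let $v\in K$ and put $y=8v/T\in K$. If $|y|_\infty<2$, then $v/T\in I$. Otherwise choose $t$ with $2t\le|y|_\infty<4t$. The point $\tilde y=ty/|y|_\infty$ belongs to one of the sections and to $K/2$. Hence $\tilde y+I/2\subseteq K$, so that section contains a relative ball of radius $1/2$.

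We can thus write $\tilde y=y''+e$, with $y''$ in the hull of the computed points and $e\in I$. Finally, $v/T=\kappa(y''+e)$ with $0\le\kappa\le1/2$, which is a convex combination of $y''$, $e$ and $0$. □

The second procedure prevents model errors from accumulating. It combines exponential weights on a convex body, as in Cover [3], with cuts near the centroid.

Let $\mathcal P\subseteq\mathcal P_0$ be convex bodies in $\mathbb R^{d+1}$, of which only $\mathcal P_0$ is known. Let $r$ be a known positive affine function on $\mathcal P_0$. Let $T\ge1$ and $V\ge2$, and assume that
$$\operatorname{vol}\mathcal P_0\le V\operatorname{vol}\mathcal P,\qquad \max_{\mathcal P_0}r\le V\min_{\mathcal P_0}r.\tag{3.1}$$
In round $j$ we propose $2(d+1)$ points of $\mathcal P_0$. Each is either accepted, or rejected together with a closed half-space that contains $\mathcal P$ and excludes the point. An affine function $Q_j$ is then revealed, with
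$$Q_j\ge0\text{ at the points accepted in round } j,\qquad -Tr\le Q_j\le Vr\text{ on }\mathcal P.\tag{3.2}$$

**Lemma 3.2.** *The points can be chosen deterministically so that, after $J$ rounds,*
$$\sum_{j=1}^JQ_j\ \ge\ -CT\log(JV)\,r\quad\text{on }\mathcal P.$$

**Proof.** Fix $y_0\in\mathcal P_0$ and change variables by the projective map $y\mapsto(y-y_0)/r(y)$. It preserves convexity and cuts, and it makes each $Q_j/r$ affine. Its Jacobian is $r(y_0)/r(y)^{d+2}$, so the ratio of volumes in (3.1) becomes at most $V^{d+3}$.

We work in the new variables. Put
$$\beta=1+100(d+1),\qquad \kappa=\frac1{32\beta^2},\qquad q_j=\frac{\kappa Q_j}{Tr}.$$
Let $\mathcal P_j$ be the intersection of $\mathcal P_{j-1}$ with the cuts of round $j$ and with $\{q_j\ge-\kappa\}$. Then $\mathcal P\subseteq\mathcal P_j$. Define the potential
$$\Phi_j=\int_{\mathcal P_j}\exp(-q_1-\dots-q_j).$$
Consider the probability density on $\mathcal P_{j-1}$ proportional to the integrand of $\Phi_{j-1}$, with mean $\bar y$ and covariance $\Sigma$. In round $j$ we propose the points $\bar y\pm\frac1{10}\Sigma^{1/2}e_l$, $1\le l\le d+1$. By (E3) they lie in $\mathcal P_{j-1}$.

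We claim that $\Phi_j\le\Phi_{j-1}$. If a point is rejected, (E3) gives $\Phi_j\le\frac34e^\kappa\Phi_{j-1}\le\Phi_{j-1}$.

Otherwise $q_j\ge0$ at all proposed points. Its mean $m$ is then at least $1/(10\sqrt{d+1})$ times its standard deviation, so its second moment is at most $\beta m^2$. There are two cases.

- Suppose $m\le1/\beta$. The polynomial $1-q+q^2$ is positive, and it is at least $e^{-q}$ for $q\ge-1$. Hence $\Phi_j/\Phi_{j-1}\le1-m+\beta m^2\le1$.
- Suppose $m>1/\beta$. By the Cauchy–Schwarz inequality, $q_j\ge m/2$ with probability at least $1/(4\beta)$. Hence
$$\Phi_j/\Phi_{j-1}\le e^\kappa-\frac{1-e^{-1/(2\beta)}}{4\beta}\le1+2\kappa-\frac1{16\beta^2}=1.$$

This proves the claim. Now let $y$ minimize $S=\sum_jq_j$ over $\mathcal P$. Since $|S|\le JV$ on $\mathcal P$, we have $S\le S(y)+1$ on the set $y+(\mathcal P-y)/(2JV)$. Therefore
$$\operatorname{vol}\mathcal P_0\ge\Phi_J\ge(2JV)^{-(d+1)}\,e^{-S(y)-1}\operatorname{vol}\mathcal P .$$
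Thus $S(y)\ge-C\log(JV)$, which is the assertion. □

## 4. Proof of the upper bound

Throughout this section the current point is $\mu$-centered, with $\mu\le1/d$. We use the local notation of Section 2. The function $\varphi$ is nonnegative, convex and $3$-Lipschitz on $D$. Consequently
$$\varphi(z)\le\Gamma,\qquad \varphi(y_\xi)\le2d\Gamma,\qquad \mu\mathbb B\subseteq K_\lambda\subseteq3\mathbb B\quad(\lambda\ge\lambda_0).\tag{4.1}$$
Taking $x'=x$ in (2.1) also gives
$$\sum_iw_i\Gamma_i\le\mathcal G.\tag{4.2}$$

We first bound the asymmetry of the level sets. The next lemma uses only centering, and the one after it uses only smoothness.

**Lemma 4.1.** *Let $\lambda\ge\lambda_0$. Then $Mu\in K_\lambda$ whenever $|u|\le d^{-1/2}$, and $v^TM^{-1}v\le9\lambda/\mu$ for every $v\in K_\lambda$.*

**Proof.** By (4.1), $K_\lambda$ contains the convex hull of the points $M\xi$. This gives the first assertion.

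The numbers $(\ell_\xi-\ell)(z)$ have mean zero and are at most $\Gamma$. Hence each is at least $-2d\Gamma\ge-\lambda/2$. For $v\in K_\lambda$ we also have $(\ell_\xi-\ell)(z+v)\le\lambda$. Thus the numbers $a_\xi=\langle\nabla\ell_\xi-\nabla\ell,v\rangle$ have mean zero and are at most $3\lambda/2$, so $\mathbb E|a_\xi|\le3\lambda$. Since $\mathbb E\,\xi=0$ and $|v|\le3$, condition (2.2) yields
$$\mu\,v^TM^{-1}v\le\mathbb E\,a_\xi\langle\xi,v\rangle\le9\lambda.\qquad\square$$

**Lemma 4.2.** *Let $f_i$ be $(p,H)$-smooth and let $\lambda\ge\lambda_0$. If $v\in K_\lambda$, $|v|\le1$ and $H|v|^p\le\lambda$, then $-v/(40p^2)\in K_\lambda$.*

**Proof.** On $[-1,1]$, the function $\chi(t)=\varphi(z+tv)$ is within $\lambda$ of a polynomial $\pi$ of degree at most $p$. Since $0\le\chi\le\lambda$ on $[0,1]$, we have $|\pi|\le2\lambda$ there. Chebyshev's bound on the growth of a polynomial outside an interval [20] gives
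$$|\pi(-s)|\le2\lambda\cosh(2p\sqrt s)\qquad(s\ge0).$$
For $s=1/(4p^2)$ we obtain $\chi(-s)\le5\lambda$. As $\chi(0)\le\lambda/2$, convexity gives $\chi(-s/10)\le\lambda$. □

Smoothness alone would bound the asymmetry by a multiple of $\mu^{-1/p}$. Centering improves the exponent to the optimal one.

**Proposition 4.1.** *If $f_i$ is $(p,H)$-smooth, then for every $\lambda\ge\lambda_0$,*
$$R(K_\lambda)\le400\sqrt d\,p^2\,(1+H/\mu)^{1/(p+1)}.$$

**Proof.** Put $\theta=(1+H/\mu)^{-1/(p+1)}$, so that $\theta\le1$ and $H\theta^{p+1}\le\mu$. Let $\|\cdot\|$ be the gauge of $K_\lambda$, which is subadditive and positively homogeneous. Let $0\ne v\in K_\lambda$. We must show that $\|-\theta v\|\le400\sqrt d\,p^2$.

Suppose first that $\theta\lambda\ge\mu$. Then $H|\theta v/3|^p\le H\theta^p\le\lambda$, and Lemma 4.2 gives $\|-\theta v\|\le120p^2$.

Suppose now that $\theta\lambda<\mu$. Let $q=\theta^2v^TM^{-1}v$. By Lemma 4.1, $q\le9\theta^2\lambda/\mu$. Write $\theta v=Mu+e$, where $Mu$ is the component in the eigenspaces of $M$ with eigenvalues at least $dq$. Then
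$$|u|^2\le\frac q{dq}=\frac1d,\qquad |e|^2\le dq\cdot q .$$
By Lemma 4.1, $-Mu\in K_\lambda$. Hence $e/2=(\theta v-Mu)/2\in K_\lambda$.

The vector $e'=e/(9\sqrt d)$ therefore belongs to $K_\lambda$, and
$$|e'|\le\theta^2\lambda/\mu\le\theta,\qquad H|e'|^p\le H\theta^{p-1}\cdot\theta^2\lambda/\mu\le\lambda .$$
Applying Lemma 4.2 to $e'$, we conclude that
$$\|-\theta v\|\le\|-Mu\|+\|-e\|\le1+360\sqrt d\,p^2.\qquad\square$$

We turn to the models. They may be inaccurate, but their errors are at most $T$ times the weights of the two tests.

**Lemma 4.3.** *Every model formed in Step 3 satisfies, on $D$:*

*(a) $f_i^-\le g_i\le f_i^+$;*

*(b) $g_i-m\ge-T(f_i(z)-m(z))$ for every affine $m$ with $m\le f_i$ on $D$;*

*(c) $g_i-f_i\le T(2\varphi+\lambda_0)$.*

**Proof.** Part (a) follows from the convexity of $f_i^+$ and the equality $f_i^+(z)=f_i(z)$. For (b), bound $f_i^+$ below by $m$ in (2.5). This gives
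$$g_i(z+v)\ge m(z+v)-(T-1)(f_i(z)-m(z)).$$

For (c), let $z+v\in D$. The highest level exceeds $\Gamma+9\ge\max_D\varphi$. So $v\in K_\lambda$ for some level $\lambda\le2\varphi(z+v)+\lambda_0$. After Step 2, the point $z+v/T$ is a convex combination of queried points at which $\varphi\le\lambda$. Hence $(f_i^+-\ell)(z+v/T)\le\lambda$.

The second entry of (2.5), minus $\ell(z+v)$, equals
$$T(f_i^+-\ell)(z+v/T)-(T-1)\varphi(z)\le T\lambda .$$
Since $\ell\le f_i$ and $f_i^-\le f_i$, part (c) follows. □

**Lemma 4.4.** *If $C_0$ is large enough, Step 4 produces a $(\mu/2)$-centered primal–dual point with gap at most $\mathcal G/4+(d+2)\mu$.*

**Proof.** We first verify (3.1) and (3.2) with $V=C/\mu$.

The body $\mathcal P$ contains $D\times[2,3]$. The body $\mathcal P'$ contains every $m\in\mathcal P_0'$ with $m(z)\le f_i(z)-6$. So the ratios of volumes are at most $7$. Both weights are at least $\mu$ and have oscillation at most $C$. This proves (3.1).

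We have $|g_i^j|\le2$ on $D$, because $g_i^j(0)=0$. Together with (2.4), this shows that $Q_j$ and $Q_j'$ are at most $C$. Since $\ell^j_{i\xi}\le g_i^j$ on $D$, Lemma 4.3(c) gives $Q_j\ge-Tr$ on $\mathcal P$. Lemma 4.3(b) gives $Q'_j\ge-Tr'$ on $\mathcal P'$.

If Test 1 accepts $(y,\tau)$, then $\tau\ge f_i(y)=f_i^+(y)\ge g_i^j(y)$, so $Q_j(y,\tau)\ge0$. If Test 2 accepts $m$, the run of the ellipsoid method on $f_i-m$ is also a valid run on $f_i^--m$. Hence $f_i^--m\ge-\mu$ on $D$, and $Q_j'(m)\ge0$. This proves (3.2).

By (4.1), $T\le C/\mu$. For large $C_0$, Lemma 3.2 therefore gives $\bar Q\ge-\gamma r/2$ and $\bar Q'\ge-\gamma r'/2$. In particular,
$$(1-\gamma)\bar Q+\tfrac\gamma2r\ge0\ \text{ on }\mathcal P,\qquad (1-\gamma)\bar Q'+\tfrac\gamma2r'\ge0\ \text{ on }\mathcal P'.\tag{4.3}$$

At $(y,f_i(y))$, the first inequality reads $\ell^{\rm new}_{i\xi}(y)\le f_i(y)$. The other requirements of Definition 2.2 hold by convexity, since $y^{\rm new}_{i\xi}=(1-\gamma)\bar y_{i\xi}+\gamma z$.

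A supporting affine function of $f_i$ at $y_{i\xi}^{\rm new}$ with slope of norm at most one belongs to $\mathcal P'$. For this function, the second inequality in (4.3) gives
$$f_i(y_{i\xi}^{\rm new})\le\frac{1-\gamma}J\sum_{j}g_i^j(y^j_{i\xi})+\gamma f_i(z)+\mu .$$
The minimum in (2.1) is concave in $(\ell_i)$, and each master solution has model gap $d\mu$. Using $f_i(z)\le\mathbb Ef_i(y_\xi)$ and (4.2), we obtain
$$\mathcal G^{\rm new}\le d\mu+\gamma\mathcal G+\mu+\frac\gamma2\sum_iw_i\lambda_{0,i}\le(d+1)\mu+\gamma\mathcal G+2d\gamma(\mathcal G+\mu)\le\frac{\mathcal G}4+(d+2)\mu .$$

It remains to check centering. The function $M\mapsto v^TM^{-1}v$ is convex, and $\mathbb E\,\xi=0$. Hence
$$\mathbb E\langle\nabla\ell^{\rm new}_{i\xi},v\rangle\langle\xi,v\rangle\ge(1-\gamma)\mu\,v^T\bar M_i^{-1}v=(1-\gamma)^2\mu\,v^T(M_i^{\rm new})^{-1}v .$$
Since $(1-\gamma)^2\ge1/2$, the new point is $(\mu/2)$-centered. □

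**Proof of Theorem 2.1.** By Proposition 2.1 and the bound $|f_i|\le2$, Step 0 gives a $\mu$-centered point with gap at most $5=5d\mu$. If $\mathcal G\le8d\mu$, Lemma 4.4 gives
$$\mathcal G^{\rm new}\le(3d+2)\mu\le8d(\mu/2).$$
Hence at every visit to Step 1 the point is $\mu$-centered and $\mathcal G\le8d\mu$. The algorithm stops after $O(\log(1/\varepsilon))$ stages, with gap at most $\varepsilon$.

Consider one stage. There are $O(\log(1/\mu))$ levels, and the choice of $T$ gives $(1+\hat R/T)^{(d-2)/2}=O(T)$. By Lemma 3.1, Step 2 uses $O(T\log^3(1/\mu))$ evaluations. Each of the $J$ rounds of Step 3 uses $O(\log(1/\mu))$ evaluations.

Finally, $\mu>\varepsilon/(8d)$ in every stage that is executed. Lemma 3.1(a) and Proposition 4.1 then give
$$T\le C\big[p^2(1+H/\varepsilon)^{1/(p+1)}\big]^{1-2/d}.$$
Summing over the stages proves the theorem. □

## 5. Proof of the lower bound

The notation of this section is independent of that of Sections 3 and 4. We first build a smooth convex function with many switches, of which a local query sees at most one.

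**Lemma 5.1.** *Let $d\ge3$ and let $U\ge2$ be an integer. There are a number $h\in[U^{-2/(d-2)}/C,\,1]$, unit vectors $\nu_u$ and linear functions $\lambda_u$, $1\le u\le U$, with*
$$\lambda_u(\nu_u)=h,\qquad \lambda_u(\nu_{u'})\ge-2 .$$
*For every $\delta>0$ there are also pairwise disjoint closed sets $V_u$, and convex functions $\psi_S\ge0$ on $\mathbb R^d$ indexed by $S\subseteq\{1,\dots,U\}$, with the following properties.*

*(a) $\psi_S(0)=0$, and $\psi_S(\nu_u)=0$ for $u\notin S$.*

*(b) $\psi_S\ge2^{-p}(\lambda_u-\delta)_+^p$ for $u\in S$.*

*(c) The germ of $\psi_S$ at a point of $V_u$ depends only on whether $u\in S$. Its germ at a point outside all the $V_u$ does not depend on $S$.*

*(d) On $D$, the function $\psi_S$ is $C$-Lipschitz and $(p,C)$-smooth.*

**Proof.** The unit vectors with first coordinate $1/2$ form a sphere of dimension $d-2$. Choose $U$ of them with pairwise distances greater than $4\sqrt h$, with $h$ as stated. Put
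$$\lambda_u(z)=\langle\nu_u,z\rangle-2(1-h)z_1,\qquad V_u=\{z\mid |z|-\langle\nu_u,z\rangle\le2h|z|-\delta\}.$$
The relations for $\lambda_u$ are immediate. A point $z\in V_u$ is nonzero, and $z/|z|$ is within $2\sqrt h$ of $\nu_u$. So the $V_u$ are disjoint, and $\nu_{u'}\notin V_u$ for $u'\ne u$.

Fix a $C^\infty$ probability density $\rho$ supported in $[1/2,1]$. Define
$$M(a,b)=\int\max\{a,tb\}\,\rho(t)\,dt,\qquad \Psi(z,b)=M(|z|-2z_1,\,b)_+^p,\qquad \psi_\emptyset(z)=(|z|-2z_1)_+^p .$$
The function $M$ is convex and nondecreasing, so $\Psi$ is convex. Let $\psi_S$ be the maximum of $\psi_\emptyset$ and the functions $\Psi_u(z)\equiv\Psi(z,\lambda_u(z)-\delta)$, $u\in S$. Part (b) holds because $M(a,b)\ge b/2$ for $b\ge0$.

We have $M(a,b)_+\ge a_+$, with equality when $b\le a_+$. Outside $V_u$ we have $\lambda_u(z)-\delta<|z|-2z_1$, so $\Psi_u=\psi_\emptyset$ there. Hence
$$\psi_S=\psi_\emptyset+\sum_{u\in S}(\Psi_u-\psi_\emptyset),\tag{5.1}$$
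where the summand indexed by $u$ is supported in $V_u$. This proves (a) and (c).

For (d), call a function *regular* if its derivative of order $\lceil p\rceil-1$ is locally Hölder with exponent $p-\lceil p\rceil+1$. The function $t_+^p$ is regular. By scaling, a positively $p$-homogeneous function that is regular away from the origin is regular everywhere, with a finite global Hölder seminorm.

This observation applies to $\psi_\emptyset$. It also applies to $M_+^p$, since $M$ is $C^\infty$ away from the origin. Hence $\Psi$ is regular where $z\neq0$. Near $(0,b)$ it equals $\psi_\emptyset(z)$ if $b<0$, and a constant times a $p$th power of the last variable if $b>0$. So the observation applies to $\Psi$ as well.

Each $\Psi_u$ is the composition of $\Psi$ with an affine map whose linear part has bounded norm. Its seminorm is therefore at most $C$. At any two points, at most two summands of (5.1) contribute, so the seminorm of $\psi_S$ is at most $C$. The Lipschitz bound on $D$ is immediate from the definition. □

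We now arrange these functions in a pointer-chasing pattern (compare [18]). Addresses are encoded by graphs of low-degree polynomials, as in the designs of Nisan and Wigderson [19]. Each pointer bit is stored by the standard secret sharing scheme based on parity.

**Parameters.** Let $k$ be large. Let $U$ and $g$ be the least powers of two with $U\ge4k$ and $g\ge8\log_2k$. Take $h$ from Lemma 5.1, and let $q$ be the least power of two with $q\ge8g^4(k+1)/h$. Put
$$L=2g\log_2q,\qquad K=(k+1)L,\qquad \delta=\frac h{8gK}.$$
Since $h\ge k^{-2}/C$, for large $k$ we have $q\le k^4$ and
$$U\le q,\qquad L\le g^2,\qquad q\ge8g^2K/h,\qquad Kq\le k^5,\qquad 2Kq^2\le k^8.\tag{5.2}$$
Partition the field $\mathbb F_q$ into $q/g$ *groups* of size $g$. Fix a map from $\mathbb F_q$ onto $\{1,\dots,U\}$ whose fibers have equal size.

**Addresses.** An address is a string of $L$ bits, identified with $a=(a_0,\dots,a_{2g-1})\in\mathbb F_q^{2g}$. For $s\in\mathbb F_q$, let $P_a(s)=\sum_{l<2g}a_ls^l$. Let $u_a(s)$ be the image of $\sum_{l<g}a_{g+l}s^l$ under the fixed map. We need two properties.

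(A1) If $a\ne a'$, then $P_a(s)=P_{a'}(s)$ for fewer than $2g$ values of $s$.

(A2) If $a$ is uniform, the pairs $(P_a(s),u_a(s))$, for $s$ in one group, are independent and uniform.

Property (A1) is the bound on the number of roots of a polynomial. For (A2), apply interpolation to the last $g$ coefficients, and then to the first $g$ with the last ones fixed.

For $\sigma\in\{0,1\}^K$ and a *layer* $j\in\{1,\dots,K\}$, let $a_j(\sigma)=(\sigma_{j-L},\dots,\sigma_{j-1})$. Bits with nonpositive index are zero.

**The known data.** A *pattern* is a pair $(\sigma,\theta)$, where $\sigma\in\{0,1\}^K$ and $\theta$ is an array of bits $\theta_{js}$, $1\le j\le K$, $s\in\mathbb F_q$. We require that, for each $j$, the bits $\theta_{js}$ have parity $\sigma_j$ on every group. Let $X$ be the simplex of probability distributions on patterns, and let $c=0$.

There are $N=2Kq^2$ terms, of equal weight. They are indexed by $(j,s,t,b)$, where $j$ is a layer, $s,t\in\mathbb F_q$ and $b\in\{0,1\}$. With $a=a_j(\sigma)$, the linear map $B_{jstb}$ sends the pattern $(\sigma,\theta)$ to $\nu_{u_a(s)}$ if $t=P_a(s)$ and $b=\theta_{js}$. Otherwise it sends the pattern to $0$.

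**The hidden data.** A *cell* is a quadruple $(j,s,t,u)$ with $1\le u\le U$. Choose $\sigma^*\in\{0,1\}^K$ uniformly and write $a_j^*=a_j(\sigma^*)$. Then assign a bit $\beta(j,s,t,u)$ to each cell, uniformly subject to the condition that
$$\theta^*_{js}\equiv\beta\big(j,s,P_{a^*_j}(s),u_{a^*_j}(s)\big)$$
makes $(\sigma^*,\theta^*)$ a pattern. This imposes one parity equation for each layer and group. Different equations involve disjoint sets of cells.

The term $(j,s,t,b)$ is $(H/C)\psi_S$, where $S=\{u\mid\beta(j,s,t,u)\ne b\}$ and $C$ is the constant in Lemma 5.1(d). Assumption 2.1 holds, and all terms are $(p,H)$-smooth.

**Lemma 5.2.** *The optimal value is zero. If $x\in X$ gives mass at least $1/2$ to patterns with $\sigma\ne\sigma^*$, then $f(x)\ge H\delta^p/(Cq)$.*

**Proof.** All terms are nonnegative. By Lemma 5.1(a), they all vanish at the pattern $(\sigma^*,\theta^*)$.

For each $(j,s)$, call the term $i=(j,s,P_{a_j^*}(s),1-\theta^*_{js})$ *critical*. Its set $S$ contains $u(i)\equiv u_{a^*_j}(s)$. Consider the linear function
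$$W(x)=\sum_{i\text{ critical}}\lambda_{u(i)}(B_ix),$$
and evaluate it at a pattern $(\sigma,\theta)$.

A layer with $a_j(\sigma)=a_j^*$ contributes $h$ times the number of $s$ with $\theta_{js}\ne\theta^*_{js}$. By (A1), any other layer contributes at least $-4g$. Thus $W\ge0$ if $\sigma=\sigma^*$.

If $\sigma\ne\sigma^*$, let $j$ be the first index at which they differ. The addresses at layer $j$ agree and the parities differ, so $\theta$ and $\theta^*$ differ in every group of that layer. By (5.2),
$$W\ge hq/g-4gK\ge hq/(2g).$$

For $x$ as in the statement, the average of $\lambda_{u(i)}(B_ix)$ over the $Kq$ critical terms is therefore at least $h/(4gK)=2\delta$. These terms have total weight $1/(2q)$. Lemma 5.1(b) and Jensen's inequality finish the proof. □

**Lemma 5.3.** *For any deterministic method that makes $k$ local evaluations, with probability at least $3/4$ the output gives mass at least $1/2$ to patterns with $\sigma\ne\sigma^*$.*

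**Proof.** Say that a query to the term $(j,s,t,b)$ at a point of $V_u$ *touches* the cell $(j,s,t,u)$. By Lemma 5.1(c), the answers are determined by the bits of the touched cells. For each $(j,s,t)$, at most $2k\le U/2$ cells are ever touched.

Split the layers into $k+1$ consecutive batches of length $L$, and consider the following auxiliary experiment.

- Choose $\sigma^*$ uniformly and leave all cells unassigned.
- When an unassigned cell is touched, give it a fresh random bit.
- Just before evaluation $l$, assign the remaining cells of batch $l$ uniformly, subject to the parity equations of that batch. Do the same for batch $k+1$ after the last evaluation.
- If all cells of some equation are already assigned when its batch is completed, declare a *failure* and ignore that equation.

No failure occurs in batch $1$. Let $l\ge2$. The queries of evaluations $1,\dots,l-1$ are determined by the answers to evaluations $1,\dots,l-2$. These answers involve $\sigma^*$ only through its first $(l-2)L$ bits.

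For a layer $j$ in batch $l$, the address $a_j^*$ consists of later bits. It is therefore uniform and independent of the set of cells touched before batch $l$ is completed. By (A2), each equation fails with probability at most $2^{-g}$. Hence the probability of any failure is at most $Kq\,2^{-g}\le k^{-3}$.

The output is independent of the last $L$ bits of $\sigma^*$. The expected mass that it gives to $\sigma=\sigma^*$ is thus at most $2^{-L}$. So, with probability at least $1-k^{-3}-2^{1-L}\ge3/4$, there is no failure and this mass is at most $1/2$.

It remains to compare the experiment with the actual distribution. An outcome without failure is a pair $(\sigma^*,\beta)$ satisfying all equations, and this pair determines the run of the method. Each equation has an unassigned cell when it is imposed, and different equations involve disjoint cells. The probability of the outcome is therefore
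$$2^{-K}\,2^{-(\#\text{cells}-\#\text{equations})}.$$
This is also its probability under the actual distribution, and the lemma follows. □

**Proof of Theorem 2.2.** By conditioning on its random choices, we may assume that the method is deterministic. Lemmas 5.2 and 5.3 show that, with probability at least $3/4$, its error is at least $H\delta^p/(Cq)$.

We have $q\le16g^4(k+1)/h$ and $\delta\ge h/(8g^3(k+1))$. Hence the error is at least
$$\frac H{C\,g^{3p+4}}\Big(\frac hk\Big)^{p+1}.$$
Since $h\ge k^{-2/(d-2)}/C$ and $g\le C\log k$, this is the stated bound. The bound on $N$ is in (5.2). □

## 6. Remarks

The constant in Theorem 2.1 does not depend on $p$, so $p$ may be chosen as a function of $\varepsilon$. Under Assumption 2.1 and for fixed $d$, the theorem gives three polylogarithmic cases.

1. If $d=2$, then $O(\log^4(1/\varepsilon))$ evaluations suffice, with no smoothness assumption.
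2. If the terms are polynomials of degree at most $r\ge1$, take $p=r+1$ and $H=0$. Then $O(r^2\log^4(1/\varepsilon))$ evaluations suffice.
3. If the terms are analytic, with $\|\nabla^jf_i\|\le j!\,\Lambda^j$ on $D$ for all $j\ge1$, take $p=\lceil\log(1/\varepsilon)\rceil$ and $H=\Lambda^p$. Then $O((1+\Lambda)\log^6(1/\varepsilon))$ evaluations suffice.

By Theorem 2.2, for $d\ge3$ no fixed finite order of smoothness with $H>0$ gives a bound polylogarithmic in $N/\varepsilon$.

The proof of Theorem 2.1 uses only that $X$ is known, convex and compact. Through an epigraph variable, any known continuous convex function can therefore be added to the objective without changing the bound.

The results concern evaluations, not arithmetic cost. The master problems and the integrals in Lemma 3.2 are assumed to be computed exactly, and our constants grow at least exponentially with $d$. The iterates are feasible, but the query points need not come from feasible points. Each term must be convex and Lipschitz on $D$, which excludes the entropy terms in the example of [11, Section 5]. The hard instances have polynomially many terms but, as written, exponentially many variables.

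**Example.** Consider a capacitated network that carries $d$ commodities, with an arbitrary convex cost on the vector of flows through each arc, normalized as in Assumption 2.1. With two commodities, polylogarithmically many evaluations of the arc costs suffice. With three commodities, up to logarithmic factors, $\varepsilon^{-1/6}$ evaluations suffice for Lipschitz costs, $\varepsilon^{-1/9}$ for uniformly Lipschitz gradients, and $\varepsilon^{-1/12}$ for uniformly Lipschitz Hessians. None of these bounds depends on the network.
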